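# Random Search Under Gaussian Noise: Exact Exponents For Expected Improvement, Forecasting And Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search trains a model on independently drawn hyperparameters and keeps the best score. Navon and Bronstein (2022) asked how accurately the first $k$ scores determine the gain from continuing, with stopping rules as the goal. We find the exact minimax exponents when each configuration has a Gaussian score whose mean and variance are bounded but otherwise arbitrary. The answer depends on one number $\kappa$: the ratio of the largest permitted variance to a variance reached by a fixed fraction of the configurations.

If $\kappa>2$, no estimator of the next gain beats the constant $0$, and no stopping rule beats a fixed budget, by more than a constant factor. If $1<\kappa<2$, the optimal error is $k^{-1-\beta+o(1)}$ and the optimal regret at cost $c$ per iteration is $c^{2\beta+o(1)}$, for an explicit $\beta>0$. In this range, $k$ scores predict the expected result of $k^a$ iterations with polynomially small error if $a<\kappa/(2\sqrt{\kappa-1})$. Above this value they do not determine even its leading term.

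## 1 Introduction

Random search (Bergstra and Bengio 2012) is a standard way to tune a neural network. Every iteration costs a training run, so after $k$ iterations its user faces three questions:

- How much will the next iteration gain?
- What would a much larger budget achieve?
- When should the search stop?

Navon and Bronstein (2022) studied the first question in order to answer the third. For arbitrary scores in $[0,1]$ they gave an estimator with error $O(\sqrt{\log k/k})$. For Gaussian scores they gave a lower bound of order $(1-F(\alpha))/k$, where $F$ is the score distribution and $\alpha$ is the best score so far. These bounds are far apart, since $1-F(\alpha)$ is typically of order $1/k$. The gain itself is at most $1/(ek)$ for scores in $[0,1]$. What matters for stopping is whether the error can be made small *compared with the gain*.

This needs some assumption, because a rare excellent configuration may not have appeared yet. In this work we keep the Gaussian model but apply it to each configuration separately. The mean and the variance are arbitrary bounded functions of the hyperparameters, so the scores follow a nonparametric Gaussian mixture. We answer all three questions in this model with matching upper and lower exponents. All three answers change at the variance ratio $\kappa=2$.

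### 1.1 Proof overview

As a function of $t=y^2/2$, the tail $1-F(y)$ of a normalized mixture is the Laplace transform of a positive measure. If two mixtures both fit the data, the difference of their tails is therefore holomorphic in a half-plane. It obeys two bounds. The data make it small on a real segment, and positivity bounds it on every vertical line.

We compute, by a conformal map, the largest subharmonic function compatible with both bounds. Its value at one point is the error exponent.

The same function gives the lower bound. Hörmander's theorem turns it into a holomorphic function of nearly extremal size. The positive and negative parts of the inverse Laplace transform define two mixtures that $k$ scores cannot distinguish. This cancellation is needed: hiding a single noisier component would only rule out $a>\kappa/(2(\kappa-1))$.

## 2 Related work

Earlier work falls into four groups: tuning curves, stopping rules, limits of extrapolation, and analytic methods.

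**Tuning curves.** Dodge et al. (2019) estimate the expected best score at budgets up to $k$. Lourie, He and Cho (2025) go beyond $k$ with a four-parameter family. They also report that seed noise is close to Gaussian, with a larger variance for poor configurations. Li, Qian and Mou (2026) obtain error $O(\sqrt{\log m/k})$ at budgets $m\ge k$ when the upper tail is exactly that of one Gaussian.

**Stopping rules.** A threshold rule is optimal when $F$ is known (Weitzman 1979). Baucells and Zorc (2024) solve the Bayesian problem for one unknown Gaussian. Yano, Ishibashi and Oyamada (2026) stop by fitting two Gaussians. Kalayci, Raman and Dughmi (2025) use upper confidence bounds within a known family and work out the exponential case. Our rule borrows their use of optimism.

**Limits of extrapolation.** Without assumptions, the probability of a new record cannot be learned in relative error (Mossel and Ohannessian 2015). Sharp horizons are known for unseen species (Orlitsky, Suresh and Wu 2016) and for binary scores pooled over many tasks (Zhang, Wen and Chen 2026). The variance ratio $2$ also appears in sparse signal detection against a known Gaussian null (Cai, Jeng and Jin 2011), and Lemma 6.3 is a calculation of that kind.

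**Analytic methods.** The reduction of estimation to a modulus of continuity goes back to Donoho and Liu (1991). Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. The closest analytic result is due to Brown and Grabovsky (2024). They show that a completely monotone function known to precision $\epsilon$ on $[0,1]$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$.

In our problem the precision varies along the tail, and the target is itself small. The second bound that results is what produces a finite horizon.

## 3 Preliminaries

### 3.1 The score model

A trial draws hyperparameters $h$ and returns $\mu(h)+s(h)Z$. Here $Z$ is an independent standard normal variable, $\mu(h)\in[0,1]$ and $0\le s(h)\le\bar\sigma$. We subtract $1$, divide by $\bar\sigma$, and put $B=1/\bar\sigma$.

**Definition 3.1.** Fix $B>0$ and $\delta\in(0,1)$. Let $\mathcal M$ be the set of laws of $\mu+sZ$, where $(\mu,s)$ has any law on $[-B,0]\times[0,1]$. For $\kappa>1$, let $\mathcal M_\kappa$ consist of those that have a representation with $P(s^2\ge1/\kappa)\ge\delta$.

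The scores $X_1,X_2,\dots$ are i.i.d. with law $F$, and procedures see only the scores. Write $\bar F=1-F$ and $Y_k=\max_{i\le k}X_i$, and let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Define

$$I_F(y)=\int_y^\infty\bar F,\qquad \Delta_{k+1}(F)=\mathbf E\,I_F(Y_k)=\int F^k\bar F,\qquad V_m(F)=\mathbf E\,Y_m .$$

Thus $I_F(Y_k)$ is the expected gain of iteration $k+1$ given the past, and $\Delta_{k+1}$ is its mean. Constants and $o(1)$ terms may depend on the fixed parameters, but never on $F$.

**Lemma 3.2.** For $F\in\mathcal M$ there is a positive measure $\nu$ on $[1,\infty)$, of mass at most $1/2$, such that

$$S_F(t):=\bar F(\sqrt{2t})=\int e^{-rt}\,d\nu(r)\qquad(t>0).\tag{1}$$

If $F\in\mathcal M_\kappa$, then

$$\log(1/S_F(t))\le\kappa t+C(1+\sqrt t).\tag{2}$$

Its density satisfies $f(y)\ge y\bar F(y)$ for $y>0$, and for $y\ge1$,

$$f(y)\le Cy\bar F(y),\qquad \frac{\bar F(y)}{Cy}\le I_F(y)\le\frac{\bar F(y)}{y}.\tag{3}$$

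Finally, $\Delta_{k+1}(F)\asymp1/(k\sqrt{\log k})$ on $\mathcal M_\kappa$.

*Proof.* See Appendix A. $\square$

For $F\in\mathcal M$ and $y\ge0$ we have $\int_{-\infty}^yF=\mathbf E(y-X)^+\le y+B+1$. Hence

$$\int_{-\infty}^yF^m\le(y+B+1)\,e^{-(m-1)\bar F(y)}.\tag{4}$$

### 3.2 A square-root confidence band

Let $F_k$ be the empirical distribution function, and put

$$d(F,F')=\sup_{y>0}\Big|\sqrt{\bar F(y)}-\sqrt{\bar F'(y)}\Big|.$$

The following standard bound takes the place of the Dvoretzky–Kiefer–Wolfowitz inequality.

**Lemma 3.3.** For every $\ell>0$, $\;P\big(d(F,F_k)>\sqrt{\ell/k}\big)\le2ke^{-\ell}$.

*Proof.* See Appendix A. $\square$

### 3.3 Regret of a stopping rule

Let each iteration cost $c$, and let $\alpha$ solve $I_F(\alpha)=c$. For a possibly randomized stopping time $\tau\ge1$, put $R_F(\tau)=\alpha-\mathbf E[Y_\tau-c\tau]$. Set $R_F(\tau)=\infty$ if $\mathbf E\tau=\infty$.

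The process $\max(Y_j,\alpha)$ starts at $\alpha$, and its increments have conditional means $\min(I_F(Y_j),c)$. Summing them gives

$$R_F(\tau)=\mathbf E(\alpha-Y_\tau)^++\mathbf E\sum_{1\le j<\tau}\big(c-I_F(Y_j)\big)^+.\tag{5}$$

Both terms vanish for the rule that stops once $Y_j\ge\alpha$. So $R_F$ is the regret against the best rule that knows $F$. On $\mathcal M_\kappa$, Lemma 3.2 gives, as $c\to0$,

$$\alpha\asymp\sqrt{\log(1/c)},\qquad c\alpha\le\bar F(\alpha)\le Cc\alpha.\tag{6}$$

### 3.4 Two theorems from complex analysis

Let $\mathbb H=\{z:\operatorname{Re}z>0\}$.

**Theorem 3.4** (Ransford 1995, Theorem 3.6.9). Let $U$ be subharmonic and bounded above on a domain in $\mathbb H$. If $\limsup U\le0$ at all but finitely many boundary points, counting $\infty$, then $U\le0$.

**Theorem 3.5** (Hörmander 1990, Theorem 4.4.2). Let $U$ be subharmonic on $\mathbb H$, and let $\int|f|^2e^{-U}<\infty$. Then $\partial E/\partial\bar z=f$ has a solution with

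$$\int_{\mathbb H}|E|^2e^{-U}(1+|z|^2)^{-2}\le\int_{\mathbb H}|f|^2e^{-U}.$$

## 4 Estimator theorems

For $1<\kappa<2$ define $\omega\in(0,\pi/2)$ and the *horizon* $a^*$ by

$$\cos\omega=\frac2\kappa-1,\qquad a^*=\frac1{\sin\omega}=\frac{\kappa}{2\sqrt{\kappa-1}}.$$

For $\kappa\ge2$ put $a^*=1$.

Given $1\le a<a^*$, let $q=a^*/a-1$. Let $\zeta_1>0$ solve $\arctan\zeta_1+q\zeta_1=\pi/2$, and let $\rho_1=\sqrt{\zeta_1^2\cos^2\omega-\sin^2\omega}$. Define

$$\beta(\kappa,a)=\frac{1-a}2+\frac a\pi\big(\arctan\rho_1+q\rho_1\big)-\frac1\pi\arctan(a^*\rho_1).\tag{7}$$

This function is continuous. Appendix B shows that $\rho_1$ is real and that $0<\beta<1/2$. Some rounded values are:

| $\kappa$ | 1.01 | 1.1 | 1.25 | 1.5 |
|---|---|---|---|---|
| $a^*$ | 5.05 | 1.74 | 1.25 | 1.06 |
| $\beta(\kappa,1)$ | 0.099 | 0.062 | 0.031 | 0.009 |

The *minimax error* for a target $g$ is $\inf_{\hat g}\sup_{F\in\mathcal M_\kappa}\mathbf E|\hat g-g|$, where $\hat g$ is computed from $X_1,\dots,X_k$.

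**Theorem 4.1 (next iteration).** For each of the targets $I_F(Y_k)$ and $\Delta_{k+1}(F)$, the minimax error is

$$k^{-1-\beta(\kappa,1)+o(1)}\quad\text{if }1<\kappa<2,\qquad\qquad\Theta\Big(\frac1{k\sqrt{\log k}}\Big)\quad\text{if }\kappa>2.$$

The second rate is the order of the gain itself.

**Theorem 4.2 (larger budgets).** Let $\kappa>1$, $a\ge1$ and $m=\lceil k^a\rceil$. The minimax error for $V_m(F)$ is

$$k^{-\beta(\kappa,a)+o(1)}\quad\text{if }a<a^*,\qquad\qquad\Theta\big(\sqrt{\log k}\big)\quad\text{if }a>a^*.$$

The second rate is the order of $V_m$ itself.

**Theorem 4.3 (stopping).** As $c\to0$, the minimax regret $\inf_\tau\sup_{F\in\mathcal M_\kappa}R_F(\tau)$ is

$$c^{2\beta(\kappa,1)+o(1)}\quad\text{if }1<\kappa<2,\qquad\qquad\Theta\Big(\frac1{\sqrt{\log(1/c)}}\Big)\quad\text{if }\kappa>2.$$

A fixed budget attains the second rate.

The three polynomial rates are attained by procedures that know neither $\kappa$ nor $\delta$. Section 5 proves the upper bounds, and Section 6 the lower bounds.

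## 5 Theorem development

Write $\lambda=1/a$ and

$$A(x)=\begin{cases}-x,&x\le1,\\-1-(x-1)/\kappa,&x\ge1.\end{cases}$$

**Definition 5.1.** A subharmonic function $U:\mathbb H\to\mathbb R$ is *admissible* if $U(\bar z)=U(z)$, if $U$ is Lipschitz on every half-plane $\operatorname{Re}z\ge\eta>0$, and if

$$U(z)\le A(\operatorname{Re}z)\quad(z\in\mathbb H),\qquad U(x)\le-\frac{\lambda+x}2\quad(x>0).$$

**Lemma 5.2.** Let $1<\kappa<2$ and $1\le a<a^*$. There is an admissible $v$, harmonic near $1$, with the following properties.

1. $v(1)=-1-\beta(\kappa,a)/a$, and $-1<v'(x)<-1/2$ for real $x\ge1$.
2. Let $n>0$, and let $H$ be holomorphic on $\mathbb H$. If $|H(z)|\le e^{nA(\operatorname{Re}z)}$ on $\mathbb H$ and $|H(x)|\le e^{-n(\lambda+x)/2}$ on $(0,1]$, then $|H|\le e^{nv}$.

*Proof.* See Appendix B. $\square$

**Proposition 5.3.** Let $1<\kappa<2$, $1\le a<a^*$ and $m=\lceil k^a\rceil$, with $k$ large. Suppose that $F\in\mathcal M_\kappa$, $F'\in\mathcal M$ and $d(F,F')\le2\log k/\sqrt k$. Then there is $y_0\asymp\sqrt{\log k}$ such that

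$$\min\{\bar F(y_0),\bar F'(y_0)\}>\frac{\log^2k}m,\qquad\int_{y_0}^\infty|\bar F-\bar F'|\le\frac{k^{-\beta(\kappa,a)+o(1)}}m.$$

*Proof.* Let $W=S_F+S_{F'}$. Define $T$ and $n$ by

$$W(T)=e^{-n}=\frac{3\log^2k}m.$$

By (1) and (2), $T\le n\le(\kappa+o(1))T$. Put

$$\kappa'=\max\{\kappa,n/T\},\qquad a'=\frac n{\log(k/(8\log^2k))}.$$

Then $a'\ge1$ and $(\kappa',a')\to(\kappa,a)$. So Lemma 5.2 applies with the parameters $(\kappa',a')$.

Let $H(z)=S_F(Tz)-S_{F'}(Tz)$, which is holomorphic on $\mathbb H$ by (1). Positivity of the measures gives $|H(z)|\le W(Tx)$, where $x=\operatorname{Re}z$.

For $x\le1$, Hölder's inequality and $W(0+)\le1$ give $W(Tx)\le e^{-nx}$. For $x\ge1$, the measures are supported on $[1,\infty)$, so

$$W(Tx)\le e^{-n-T(x-1)}\le e^{-n-n(x-1)/\kappa'}.$$

On $(0,1]$ we also have

$$|H(x)|\le d(F,F')\sqrt{2W(Tx)}\le e^{-n(1/a'+x)/2}.$$

Lemma 5.2 now yields

$$|H(x)|\le e^{-n}\,e^{-n\beta(\kappa',a')/a'}\,e^{-n(x-1)/2}\qquad(x\ge1).$$

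Take $y_0=\sqrt{2T}$. At $x=1$ the two tails differ by $o(W(T))$, so both exceed $W(T)/3$. For $x=y^2/(2T)\ge1$ we have $n(x-1)\ge(y^2-y_0^2)/2$. Integrating over $y\ge y_0$ gives the second claim. $\square$

### 5.1 Estimator development

Define

$$\widehat F\in\operatorname*{arg\,min}_{F'\in\mathcal M}d(F',F_k).$$

A minimizer exists because the mixing laws form a weakly compact set, on which the distance is lower semicontinuous. We estimate each target by substituting $\widehat F$ for $F$.

Let $1<\kappa<2$ and $a<a^*$. By Lemma 3.3, $d(F,\widehat F)\le2\log k/\sqrt k$ outside an event of probability $2ke^{-\log^2k}$. That event contributes less than any power of $k$ to the errors. Indeed, every $F'\in\mathcal M$ satisfies

$$I_{F'}(Y_k)\le1+|X_1|,\qquad|V_m(F')|\le B+\sqrt{2\log m}.$$

Outside that event, apply Proposition 5.3 with $F'=\widehat F$.

- The error in $V_m$ is at most $\int|F^m-\widehat F^m|$. By (4), the part below $y_0$ is smaller than any power of $k$. The rest is at most $m\int_{y_0}^\infty|F-\widehat F|\le k^{-\beta+o(1)}$.
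- For $\Delta_{k+1}$ take $a=1$ and argue in the same way. The map $p\mapsto p(1-p)^k$ is $1$-Lipschitz on $[0,1]$, so the error is at most $k^{-1-\beta+o(1)}$.
- For $I_F(Y_k)$ take $a=1$. With probability at least $1-e^{-\log^2k}$ we have $\bar F(Y_k)\le\log^2k/k$. Then $Y_k\ge y_0$, and the error is at most $k^{-1-\beta+o(1)}$.

In the remaining cases of Theorems 4.1 and 4.2, the constant estimate $0$ attains the stated order.

### 5.2 Stopping rule development

Put $L=\log(1/c)$ and $N=\lceil L/c\rceil$. After $j$ iterations, form the confidence set

$$\mathcal C_j=\{F'\in\mathcal M:\ d(F',F_j)\le\sqrt{6L/j}\}.$$

Let $\tau$ be the first $j$ at which $I_{F'}(Y_j)\le c$ for every $F'\in\mathcal C_j$. If this has not happened by time $N$, stop at $N$.

Assume $1<\kappa<2$, and write $\beta=\beta(\kappa,1)$. Let $\mathcal G$ be the event that $F\in\mathcal C_j$ for all $j\le N$ and that $Y_N\ge\alpha$. By Lemma 3.3 and (6),

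$$P(\mathcal G^c)\le2N^2c^6+c^\alpha=c^{4-o(1)}.$$

The quantity averaged in (5) is at most $(\alpha-X_1)^++cN$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(c)$ to the regret. On $\mathcal G$ we have $Y_\tau\ge\alpha$, so only the sum in (5) remains.

Work on $\mathcal G$, and let $j<\tau$ with $Y_j>\alpha$. Some $F'\in\mathcal C_j$ has $I_{F'}(Y_j)>c$. Put

$$k=\lceil1/c\rceil,\qquad t_j=\min(1,j/k),\qquad F''=(1-t_j)F+t_jF'\in\mathcal M.$$

The map $p\mapsto(\sqrt p-\sqrt{p_0})^2$ is convex. Therefore

$$d(F,F'')\le\sqrt{t_j}\,d(F,F')\le2\sqrt{6L/k}.$$

So Proposition 5.3 applies to $F$ and $F''$ with $a=1$, and (6) shows that $\alpha\ge y_0$. With $\xi=c^{1+\beta-o(1)}$, it follows that

$$0<c-I_F(Y_j)<I_{F'}(Y_j)-I_F(Y_j)\le\xi/t_j.\tag{8}$$

We next show that, for every $\varepsilon>0$,

$$P\big(0<c-I_F(X_1)\le\varepsilon\big)\le C\sqrt L\,\varepsilon.$$

For $\varepsilon>c/2$ this follows from (6). Otherwise the event is $\alpha<X_1\le y$, where $I_F(y)=c-\varepsilon$ and so $y=O(\sqrt L)$. By (3), its probability is at most $Cy\int_\alpha^y\bar F=Cy\varepsilon$.

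By a union bound over $X_1,\dots,X_j$, the event $0<c-I_F(Y_j)\le\xi/t_j$ has probability at most $Cj\sqrt L\,\xi/t_j$. Hence

$$R_F(\tau)\le O(c)+C\sqrt L\,\xi^2\sum_{j\le N}\frac j{t_j^2}\le O(c)+C\sqrt L\,\xi^2\big(k^2\log k+N^2\big)=c^{2\beta-o(1)}.$$

Finally, let $\kappa>1$ be arbitrary and use the fixed budget $k=\lceil1/(c\sqrt L)\rceil$. By (5), its regret is at most $ck+\int_{-\infty}^\alpha F^k$. By (6), $k\bar F(\alpha)\gtrsim1$. By (1), $\bar F(\alpha-t)\ge e^{\alpha t/2}\bar F(\alpha)$ for $0\le t<\alpha$. Together with (4) at $y=0$, these bound the integral by $O(1/\alpha)$. The regret is therefore $O(1/\sqrt L)$. This proves the upper bounds of Theorem 4.3.

## 6 Lower bound

We construct pairs of mixtures that the data cannot distinguish and whose tails differ near the level $1/m$. For two data laws $P_0,P_1$, and targets $g_0,g_1$ that may depend on the data, the triangle inequality gives

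$$\mathbf E_0|\hat g-g_0|+\mathbf E_1|\hat g-g_1|\ge\int|g_1-g_0|\,d(P_0\wedge P_1).\tag{9}$$

Throughout, $m=\lceil k^a\rceil$, and $F_0,F_1$ denote the two mixtures. Define

$$\Lambda=\sqrt{2\kappa\log m},\qquad u(y)=m\delta\,\bar\Phi(\sqrt\kappa\,y),\qquad J=\{y:|\log u(y)|\le(\log m)^{1/3}\}.$$

Uniformly on the interval $J$, we have $\kappa y\sim\Lambda$ and $-u'\sim\Lambda u$.

**Definition 6.1.** Let $\theta=\theta_k\to0$ with $\theta\ge1/k$. A *hard pair of size $\theta$* is a sequence of laws $F_0,F_1\in\mathcal M_\kappa$, both dominating the measure $\delta\,\mathcal N(0,1/\kappa)$, with the following properties. Here $D=\bar F_1-\bar F_0$, and $\gamma\in(0,1)$ is fixed.

- **(H1)** The total variation distance between $F_0^{\otimes2k}$ and $F_1^{\otimes2k}$ tends to $0$.
- **(H2)** Uniformly on $J$, $\;m\bar F_0\sim u$ and $mD\sim\theta u^\gamma$.
- **(H3)** $m\int_{\max J}^\infty|D|=o(\theta/\Lambda)$.

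**Lemma 6.2.** If a hard pair of size $\theta$ exists, the minimax error for $V_m$ is $\gtrsim\theta/\Lambda$. If also $m=k$, the minimax errors for $\Delta_{k+1}$ and $I_F(Y_k)$ are $\gtrsim\theta/(k\Lambda)$. In that case the minimax regret at any cost $c\sim1/(k\Lambda)$ is $\gtrsim\theta^2/\Lambda$.

*Proof.* **The targets $V_m$ and $\Delta_{k+1}$.** The differences in $V_m$ and in $m\Delta_{m+1}$ have the form $\int[\psi(\bar F_1)-\psi(\bar F_0)]\,dy$, with

$$\psi(p)=1-(1-p)^m\qquad\text{and}\qquad\psi(p)=mp(1-p)^m$$

respectively. In both cases $|\psi'(p)|\le Cme^{-mp/2}$. When $mp\to u$, the ratio $\psi'(p)/m$ tends to $e^{-u}$ and to $(1-u)e^{-u}$ respectively.

The region left of $J$ contributes $o(\theta/\Lambda)$ by (4). So does the region right of $J$, by (H3). On $J$, apply the mean value theorem and change the variable to $u$. Dominated convergence gives

$$V_m(F_1)-V_m(F_0)\sim\frac\theta\Lambda\,\Gamma(\gamma),\qquad\Delta_{m+1}(F_1)-\Delta_{m+1}(F_0)\sim\frac\theta{m\Lambda}\,(1-\gamma)\Gamma(\gamma).$$

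Now apply (9) and (H1).

**The target $I_F(Y_k)$.** Let $m=k$. By (H2), (H3) and (3), uniformly for $u(y)$ in compact subsets of $(0,\infty)$,

$$I_{F_0}(y)\sim\frac u{k\Lambda},\qquad I_{F_1}(y)-I_{F_0}(y)\sim\frac{\theta u^\gamma}{\gamma k\Lambda}.\tag{10}$$

Under $F_0$, the event $1\le u(Y_k)\le2$ has probability tending to $e^{-1}-e^{-2}$. Apply (9) on this event.

**Stopping.** Let $\alpha_0,\alpha_1$ be the thresholds of $F_0,F_1$. By (10), $u(\alpha_i)\to1$ and $\alpha_0<\alpha_1$. Both tails are $\sim1/k$ on $[\alpha_0,\alpha_1]$. Since

$$\int_{\alpha_0}^{\alpha_1}\bar F_1=I_{F_1}(\alpha_0)-I_{F_0}(\alpha_0),$$

the gap $G=\alpha_1-\alpha_0$ satisfies $G\sim\theta/(\gamma\Lambda)$.

Let $M$ be the middle third of $[\alpha_0,\alpha_1]$. For $i\le k$, let $E_i$ be the event that $X_i\in M$ and that all other scores among the first $2k$ are at most $\alpha_0$. These events are disjoint.

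The common component $\delta\,\mathcal N(0,1/\kappa)$ gives $M$ mass $\sim\Lambda G/(3k)$. Applying (H1) to the other $2k-1$ coordinates, we get

$$(F_0^{\otimes2k}\wedge F_1^{\otimes2k})(E_i)\ge(e^{-2}-o(1))\frac{\Lambda G}{3k}.$$

On $E_i$ there are two possibilities.

- If $\tau\le2k$, then $\alpha_1-Y_\tau\ge G/3$.
- If $\tau>2k$, the sum in (5) for $F_0$ contains $k$ terms of size at least $G/(4k)$.

The event $\{\tau\le2k\}$ depends only on the first $2k$ scores and on the rule's own randomness. Hence $R_{F_0}(\tau)+R_{F_1}(\tau)\gtrsim\Lambda G^2\gtrsim\theta^2/\Lambda$. $\square$

**Lemma 6.3.** If $\kappa>2$ and $m=k$, there is a hard pair of every size $\theta$ with $1/k\le\theta\to0$.

*Proof.* Let $u(y_1)=1$ and $p=\theta/(k\bar\Phi(y_1))$, so that $p\to0$. Let $F_0$ be $\delta\,\mathcal N(0,1/\kappa)$ plus an atom of mass $1-\delta$ at $0$. Obtain $F_1$ by moving mass $p$ from the atom to $\mathcal N(0,1)$.

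Then $D=p\bar\Phi$ on $(0,\infty)$, which gives (H2) and (H3) with $\gamma=1/\kappa$. The squared Hellinger distance is at most

$$Cp^2\int_{-y_1}^{y_1}e^{(\kappa-2)y^2/2}\,dy+2p\bar\Phi(y_1)+Cp^2.$$

Since $\kappa>2$, the integral is of order $e^{(\kappa-2)y_1^2/2}/y_1\asymp k\bar\Phi(y_1)^2$, which tends to infinity. The total is $O(\theta/k)$, and (H1) follows. $\square$

For $\kappa<2$ we build the pair from an admissible function.

**Lemma 6.4.** Let $U$ be admissible, and let $\mathbb D=\{|z-1|<r_0\}$ with $r_0<1/2$. Let $g$ be holomorphic on $\mathbb H$ and real on the real axis. Assume that

$$\operatorname{Re}g<U\text{ on }\partial\mathbb D,\qquad g(1)>U(1),\qquad g(x)\le-\tfrac{\lambda+x}2\text{ for real }x\in\mathbb D.$$

Assume also one of the following.

- **(a)** $\operatorname{Re}g\le-1$ on the part of the line $\operatorname{Re}z=1$ inside $\mathbb D$.
- **(b)** $\operatorname{Re}g\le-1$ on the part of that line outside $\mathbb D$, and for every $n>0$ the function $e^{ng}(1+z)^{-4}$ is the Laplace transform of a nonnegative function.

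Fix $\eta\in(0,1/2)$. Put $n=\log m/(1-\eta)$ and $x(y)=\eta+\kappa y^2/(2n)$. For large $k$ there are $F_0,F_1\in\mathcal M_\kappa$ that dominate $\delta\,\mathcal N(0,1/\kappa)$, satisfy (H1), and have these properties:

1. $m\bar F_0(y)=u(y)+O(e^{-n\eta/3})$ for $y>0$ with $x(y)\ge1-\eta/4$.
2. Their densities on $(0,\infty)$ satisfy $f_1(y)-f_0(y)=K(x(y))$. Here $K(x)\sim e^{ng(x)}(1+x)^{-4}$ uniformly on a fixed interval around $1$, and $|K(x)|\le Cn\big(e^{nU(x)}+\mathbf 1_{\mathbb D}(x)e^{ng(x)}\big)$ for $x\ge\eta$.

*Proof.* See Appendix C. $\square$

**Lemma 6.5.** Let $1<\kappa<2$ and $1\le a<a^*$. For every $\beta'>\beta(\kappa,a)$ there is a hard pair of size $\theta\ge k^{-\beta'}$.

*Proof.* Let

$$v_1(z)=\log\frac{1+|z-1|^2}{|z+2|^2}.$$

On $\mathbb H$ this function is negative, symmetric under conjugation, Lipschitz and subharmonic. Its Laplacian at $1$ is positive.

Take $v$ from Lemma 5.2, and put $\tilde v=v+\eta v_1$. For small $\eta>0$ we have $\tilde v'\le-1/4$ on $[1,\infty)$, and $\gamma:=-\tilde v'(1)\in(0,1)$.

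By Taylor's theorem and symmetry, there are a real quadratic polynomial $g$ and a constant $c_0>0$ with

$$\tilde v(z)=\operatorname{Re}g(z)+2c_0|z-1|^2+O(|z-1|^3).$$

Choose $r_0$ so that $\operatorname{Re}g\le\tilde v-c_0|z-1|^2$ on $\overline{\mathbb D}$, and put $U=\tilde v-c_0r_0^2/2$. Since $\operatorname{Re}g\le v$ on $\mathbb D$, Lemma 6.4 applies in case (a). It gives

$$K(x)\sim K(1)e^{-\gamma n(x-1)}\quad(n|x-1|\le n^{2/5}),\qquad|K(x)|\le CnK(1)e^{-n(x-1)/4}\quad(x\ge1).$$

We have $n(x(y)-1)=\kappa y^2/2-\log m$. On $J$ it follows that $n|x-1|=O(n^{1/3})$ and

$$u\sim\frac{\delta e^{-n(x-1)}}{\sqrt{4\pi\log m}}.$$

Integrating the two estimates for $K$ gives, uniformly on $J$,

$$D(y)\sim\frac{K(1)}{\gamma\Lambda}\,e^{-\gamma n(x-1)}.$$

Together with part 1 of Lemma 6.4, this proves (H2) with

$$\theta=m\,e^{ng(1)}n^{O(1)}=k^{-\beta(\kappa,a)+O(\eta)}.$$

The second estimate for $K$ bounds the left side of (H3) by $\theta\,n^{O(1)}e^{-(\log m)^{1/3}/4}$, which proves (H3). For small $\eta$ we have $\theta\to0$ and $\theta\ge\max(1/k,k^{-\beta'})$. $\square$

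Beyond the horizon there is an admissible function with a crease along $\operatorname{Re}z=1$. The crease leaves room to hide a component that dominates the tail.

**Lemma 6.6.** Let $1<\kappa<2$ and $a>a^*$. There are an admissible $U$ and an $\varepsilon>0$ such that $U=-1$ on $\operatorname{Re}z=1$ and, near $z=1$,

$$U(z)\ge-1-\Big(\frac1\kappa+\frac\varepsilon2\Big)\xi+\frac\varepsilon4|\xi|,\qquad\xi=\operatorname{Re}z-1.$$

*Proof.* See Appendix B. $\square$

**Lemma 6.7.** If $a>a^*$, the minimax error for $V_m$ is $\gtrsim\sqrt{\log k}$.

*Proof.* The classes $\mathcal M_\kappa$ increase with $\kappa$, and $a^*\to1$ as $\kappa\uparrow2$. We may therefore assume $\kappa<2$. Take $U$ and $\varepsilon$ from Lemma 6.6, and set

$$g(z)=-1+3\eta-\frac{z-1}\kappa-\varepsilon\log\frac{1+z}2.$$

Write $z-1=\xi+i\xi'$. Near $1$,

$$U-\operatorname{Re}g+3\eta\ \ge\ \frac\varepsilon4|\xi|-\frac\varepsilon8(\xi^2-\xi'^2)-O(|z-1|^3)\ \ge\ \frac\varepsilon8|z-1|^2-O(|z-1|^3).$$

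Choose $r_0$ small, and then $\eta$ small. Then $\operatorname{Re}g<U$ on $\partial\mathbb D$, and $g(1)>U(1)$. Since $\lambda<1$, we also have $g(x)\le-(\lambda+x)/2$ for real $x\in\mathbb D$.

On the line $\operatorname{Re}z=1$, the function $\operatorname{Re}g$ decreases in $|\xi'|$, so it is below $-1$ outside $\mathbb D$. Moreover, $e^{ng}(1+z)^{-4}$ is a positive multiple of the Laplace transform of a shifted gamma density. Thus Lemma 6.4 applies in case (b).

Let $y_*>0$ satisfy $x(y_*)=1$. Then $m\bar F_0(y_*)=o(1)$, so

$$V_m(F_0)\le y_*+mI_{F_0}(y_*)=y_*+o(1).$$

For a small fixed $r_1>0$ we have $K\gtrsim e^{-n(1-2\eta)}=e^{n\eta}/m$ on $[1,1+2r_1]$. Let $y_2>0$ satisfy $x(y_2)=1+r_1$. Since $f_1(y)\ge K(x(y))$, we get $m\bar F_1(y_2)\gtrsim e^{n\eta}$. By (4), $V_m(F_1)\ge y_2-o(1)$.

Finally $y_2-y_*\asymp\sqrt{\log k}$, so (9) and (H1) finish the proof. $\square$

**Conclusion 6.8.** All lower bounds in Theorems 4.1–4.3 hold.

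*Proof.* For stopping, take $k=\lceil1/(c\sqrt{2\kappa\log(1/c)})\rceil$, so that $c\sim1/(k\Lambda)$. Lemmas 6.2 and 6.5 give the three polynomial rates. Lemma 6.7 covers $a>a^*$.

Now let $\kappa>2$, and let $e_k$ be the minimax error or regret divided by its claimed order. Suppose that $e_k\to0$ along a subsequence. Apply Lemmas 6.2 and 6.3 along it with $\theta=\max(e_k^{1/3},1/k)$. They give $e_k\gtrsim\theta^2$, while $e_k\le\theta^3$. This contradicts $\theta\to0$. $\square$

## 7 Conclusion

For Gaussian mixture scores, the variance ratio decides whether the history of a random search helps to predict its future. For $1<\kappa<2$ the optimal error, horizon and regret are

$$k^{-1-\beta(\kappa,1)+o(1)},\qquad k^{\kappa/(2\sqrt{\kappa-1})+o(1)},\qquad c^{2\beta(\kappa,1)+o(1)}.$$

For $\kappa>2$, procedures that ignore the scores are minimax up to constants.

These are worst-case asymptotic statements. The $o(1)$ terms in our upper bounds involve $B/\sqrt{\log k}$, so they are informative only when the noise is not small compared with the spread of the means. The critical cases $\kappa=2$ and $a=a^*$ remain open, as do other noise laws and adaptive samplers.

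## References

- Baucells, M.; Zorc, S. 2024. Search in the dark: The case with recall and Gaussian learning. *Operations Research* 73(5).
- Bergstra, J.; Bengio, Y. 2012. Random search for hyper-parameter optimization. *JMLR* 13.
- Brown, H. J.; Grabovsky, Y. 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Cai, T. T.; Jeng, X. J.; Jin, J. 2011. Optimal detection of heterogeneous and heteroscedastic mixtures. *JRSS B* 73.
- Dodge, J.; Gururangan, S.; Card, D.; Schwartz, R.; Smith, N. A. 2019. Show your work: Improved reporting of experimental results. *EMNLP*.
- Donoho, D. L.; Liu, R. C. 1991. Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Hörmander, L. 1990. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
- Kalayci, Y.; Raman, V.; Dughmi, S. 2025. Optimal stopping vs best-of-N for inference time optimization. arXiv:2510.01394.
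- Li, M.; Qian, J.; Mou, W. 2026. Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485.
- Lourie, N.; He, H.; Cho, K. 2025. Hyperparameter loss surfaces are simple near their optima. arXiv:2510.02721.
- Mossel, E.; Ohannessian, M. I. 2015. On the impossibility of learning the missing mass. arXiv:1503.03613.
- Navon, D.; Bronstein, A. M. 2022. Random search hyper-parameter tuning: Expected improvement estimation and the corresponding lower bound. arXiv preprint.
- Orlitsky, A.; Suresh, A. T.; Wu, Y. 2016. Optimal prediction of the number of unseen species. *PNAS* 113.
- Polyanskiy, Y.; Wu, Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.
- Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* 47.
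- Yano, T.; Ishibashi, Y.; Oyamada, M. 2026. Tail competition explains scaling in best-of-N sampling for verifiable problems. arXiv:2610.19362.
- Zhang, J.; Wen, X.; Chen, Y. 2026. Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876.

## Appendix A

**Proof of Lemma 3.2.** Components with $s=0$ have no mass above $0$. For $s>0$,

$$\bar\Phi\Big(\frac{\sqrt{2t}-\mu}s\Big)=e^{-t/s^2}\int_{-\mu/s}^\infty\phi(w)\,e^{-w\sqrt{2t}/s}\,dw.$$

For $b\ge0$, the function $e^{-b\sqrt{2t}}$ is the Laplace transform of the time at which Brownian motion first reaches $b$. Since $-\mu/s\ge0$ and $1/s^2\ge1$, averaging over $(\mu,s)$ gives (1).

Bound (2) follows from $\bar F(y)\ge\delta\bar\Phi(\sqrt\kappa(y+B))$.

At $t=y^2/2$ we have $f(y)/\bar F(y)=-yS_F'(t)/S_F(t)$. By (1), $\log S_F$ is convex and $S_F(0+)\le1$. Hence

$$1\le-\frac{S_F'(t)}{S_F(t)}\le\frac{\log(1/S_F(t))}t.$$

With (2), this gives both bounds on $f$. They imply $I_F(y)\le\bar F(y)/y$ and, for $y\ge1$, $\bar F(y+1/y)\gtrsim\bar F(y)$. This proves (3).

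By (1) and (2), $Y_k\asymp\sqrt{\log k}$ outside an event of probability $O(k^{-4})$. Since $I_F(Y_k)\le1+|X_1|$, that event contributes $O(k^{-2})$ to $\Delta_{k+1}$. Outside it, $I_F(Y_k)\asymp\bar F(Y_k)/\sqrt{\log k}$.

Write $X_i=F^{-1}(1-U_i)$ with $U_i$ uniform. When $Y_k>0$ we have $\bar F(Y_k)=\min_iU_i$, and this minimum has mean $1/(k+1)$. The last claim follows. $\square$

**Proof of Lemma 3.3.** With the same $U_i$, we have $\bar F_k(y)=Q(\bar F(y))$, where $Q(p)=\frac1k\#\{i:U_i<p\}$. Put $\varepsilon=\sqrt{\ell/k}$.

Suppose that $Q(p)=j/k$ and $\sqrt{Q(p)}>\sqrt p+\varepsilon$. By monotonicity, $Q(p_j)\ge j/k$ at the fixed point $p_j=(\sqrt{j/k}-\varepsilon)^2$. The Chernoff bound gives this event probability at most $e^{-k\varepsilon^2}$, because binary relative entropy satisfies $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$.

The opposite deviation is treated at the points $(\sqrt{j/k}+\varepsilon)^2$. There are at most $2k$ events in total. $\square$

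## Appendix B

In this appendix $z=x+iy$.

**Proof of Lemma 5.2.** Recall that $\lambda=(1+q)\sin\omega$.

*The conformal map.* On $\mathbb H$ let $\Psi(\zeta)=\frac2\pi(\arctan\zeta+q\zeta)$. Its boundary values are

$$\Psi(it)=\frac{2i}\pi(\operatorname{artanh}t+qt)\quad(|t|<1),\qquad\Psi(it)=1+\frac{2i}\pi\Big(\operatorname{artanh}\frac1t+qt\Big)\quad(t>1).$$

The first expression covers the imaginary axis once. The second runs down a vertical ray, reaches its tip at $t_0=\sqrt{1+1/q}$, and returns. Let $\Sigma$ be the union of this ray and its complex conjugate.

Since $\Psi(\zeta)\sim2q\zeta/\pi$ at infinity, the argument principle shows that $\Psi$ maps $\mathbb H$ conformally onto $\mathbb H\setminus\Sigma$. The derivative $\Psi'(it)$ is negative for $1<t<t_0$ and positive for $t>t_0$. These two ranges therefore give the left and right sides of the ray.

*The function.* For $\zeta$ in the open first quadrant, let $\rho=\sqrt{\zeta^2\cos^2\omega-\sin^2\omega}$, which lies in the same quadrant. Define

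$$v(\Psi(\zeta))=\operatorname{Re}\Big[-\frac\lambda2-\frac{\Psi(\zeta)}2-\frac{\Psi(\rho)}2+\frac\lambda\pi\arctan\frac\rho{\sin\omega}\Big],\tag{11}$$

and set $v(\bar z)=v(z)$. We have $1+\rho^2=(1+\zeta^2)\cos^2\omega$ and $\rho^2+\sin^2\omega=\zeta^2\cos^2\omega$. These identities give

$$\frac d{d\rho}\Big[\frac{\Psi(\rho)}2-\frac\lambda\pi\arctan\frac\rho{\sin\omega}\Big]=\frac{\rho^2\,\Psi'(\zeta)}{2\zeta^2\cos^2\omega}.$$

Since $d\rho/d\zeta=\zeta\cos^2\omega/\rho$, it follows that

$$v_x-iv_y=-\frac12-\frac\rho{2\zeta},\qquad\frac\rho\zeta=\sqrt{\cos^2\omega-\frac{\sin^2\omega}{\zeta^2}}.\tag{12}$$

*Boundary values.* The real part of $\arctan(it)$ is $0$ for $0<t<1$ and $\pi/2$ for $t>1$. Put $x_0=\Psi(\tan\omega)$. Then (11) gives:

- $v=0$ on the imaginary axis, apart from the origin;
- $v=-1$ on both sides of $\Sigma$;
- $v(x)=-(\lambda+x)/2$ on $(0,x_0]$.

So $v$ extends continuously to $\mathbb H$. Since $\lambda\le1$,

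$$q\tan\omega\le\frac{1-\sin\omega}{\cos\omega}=\tan\frac{\pi/2-\omega}2<\frac\pi2-\omega.$$

Hence $x_0<1$. In particular $\zeta_1=\Psi^{-1}(1)>\tan\omega$, so $\rho_1$ is real.

For real $\zeta>\tan\omega$ the bracket in (11) is real. By reflection, $v$ is harmonic off $\Sigma\cup(0,x_0]$. By (12), $-1<v'<-1/2$ on $(x_0,\infty)$. This gives $v(x)\le-(\lambda+x)/2$ for all $x>0$, and also $v(1)>-1-\lambda/2$. Evaluating (11) at $\zeta_1$ gives $v(1)=-1-\beta/a$, so $\beta<1/2$.

*Admissibility.* By (12), the gradient is bounded away from the origin, which gives the Lipschitz property.

On the upper side of $(0,x_0)$ we have $v_y=|\rho|/(2\zeta)>0$, and on the lower side $v_y$ has the opposite sign. At the point $\Psi(it)$ of $\Sigma$,

$$v_x=-\tfrac12-\tfrac12\sqrt{\cos^2\omega+t^{-2}\sin^2\omega}.\tag{13}$$

This increases with $t$, so $v_x$ is larger on the right side of $\Sigma$ than on the left. All jumps of the normal derivative are thus nonnegative. The distributional Laplacian of $v$ is therefore nonnegative, and $v$ is subharmonic.

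In the open first quadrant $\operatorname{Im}(\rho/\zeta)>0$, so $v_y>0$. Hence $v$ increases strictly along the segment from $1$ to the tip of the ray. Thus $v\le-1$ on $\operatorname{Re}z=1$ and $v(1)<-1$. In particular $\beta>0$.

The real parts of the arctangents are bounded, $\rho=\zeta\cos\omega+O(1)$, and $(1+\cos\omega)/2=1/\kappa$. So (11) shows that $v+x/\kappa$ is bounded. Therefore $v-A(x)$ is bounded too. Applying Theorem 3.4 on $\{0<x<1\}$ and on $\{x>1\}$ gives $v\le A(x)$.

*Extremality.* Let $H\not\equiv0$ be as in part 2. The function $n^{-1}\log|H|-v$ is subharmonic and bounded above on $\mathbb H\setminus(\Sigma\cup(0,x_0])$. By the boundary values above and $x_0<1$, its upper limit is at most $0$ at every boundary point except possibly $0$ and $\infty$. Theorem 3.4 gives $|H|\le e^{nv}$. $\square$

**Proof of Lemma 6.6.** Now $\lambda<\sin\omega$. Choose $\omega_0<\omega$ with $\sin\omega_0=\lambda$, and put

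$$\varepsilon=\frac{\cos\omega_0-\cos\omega}2>0.$$

Use (11) with $\omega_0$ in place of $\omega$ and with $q=0$. Then $\Psi$ maps $\mathbb H$ onto the strip $0<x<1$ and sends $\infty$ to $1$. Let $U$ be the resulting function on the strip, and put $U(z)=A(x)$ for $x\ge1$.

Formulas (12) and (13) still hold with $\omega_0$. As before, $U$ is bounded and subharmonic on the strip, and Lipschitz away from the origin. Its boundary values are $0$ on the left edge and $-1$ on the right edge. Theorem 3.4 gives $U\le A(x)$.

On the real axis, $U(x)=-(\lambda+x)/2$ up to $x=2\omega_0/\pi$. After that its slope is at most $-1/2$; for $x>1$ this uses $\kappa<2$.

On the line $x=1$, formula (13) shows that the left derivative is at most $-1/\kappa-\varepsilon$. The right derivative is $-1/\kappa$. So $U$ is subharmonic on $\mathbb H$, and hence admissible.

By (12), $U_x\to-1/\kappa-\varepsilon$ as $z\to1$ within the strip. Integrating $U_x$ horizontally from the line $x=1$ gives the stated inequality. $\square$

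## Appendix C

**Proof of Lemma 6.4.**

*A holomorphic function.* Choose an annulus in $\overline{\mathbb D}$, with outer boundary $\partial\mathbb D$, on which $\operatorname{Re}g\le U$. Let $\chi:\mathbb H\to[0,1]$ be smooth, equal to $1$ on the inner disc and to $0$ outside $\mathbb D$. Choose it so that $\partial\chi/\partial\bar z$ has compact support in the open annulus.

Theorem 3.5, with weight $2nU$, gives a function $E$ such that

$$\frac{\partial E}{\partial\bar z}=e^{ng}\frac{\partial\chi}{\partial\bar z},\qquad\int|E|^2e^{-2nU}(1+|z|^2)^{-2}\le C.$$

So $H=\chi e^{ng}-E$ is holomorphic on $\mathbb H$.

Consider a disc of radius $1/n$ centered in $\operatorname{Re}z\ge\eta/2$. For large $n$, it either misses the support of $\partial\chi/\partial\bar z$ or lies in the annulus. Apply the mean value property to $E$ in the first case and to $H$ in the second. Cauchy–Schwarz and the Lipschitz property of $U$ give

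$$|H-\mathbf 1_{\mathbb D}e^{ng}|\le Cn|1+z|^2e^{nU}\qquad(\operatorname{Re}z\ge\eta/2).\tag{14}$$

Replacing $H(z)$ by $(H(z)+\overline{H(\bar z)})/2$ preserves (14) and makes $H$ real on the real axis. Put $K=H/(1+z)^4$. Since $g>U$ on an interval around $1$, the estimates for $K$ in part 2 follow from (14).

*Its inverse Laplace transform.* Define the real function

$$w(r)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}e^{rz}K(z)\,dz.$$

By (14), it does not depend on $x\ge\eta/2$. Whenever the line misses $\mathbb D$, we have $|w(r)|\le Cne^{rx+nA(x)}$. Letting $x\to\infty$ shows that $w(r)=0$ for $r<n/\kappa$. Taking $x=\eta/2$ gives

$$|w(r)|\le Cn\,e^{r\eta/2}.\tag{15}$$

By Fourier inversion, $K(x)=\int e^{-rx}w(r)\,dr$ for $x\ge\eta$.

Now use the line $\operatorname{Re}z=1$. In case (a), $|K|\le Cn|1+z|^{-2}e^{-n}$ on this line. In case (b), the same bound holds for $K-e^{ng}(1+z)^{-4}$, and the subtracted function has a nonnegative inverse transform. In both cases the negative part of $w$ satisfies

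$$w^-(r)\le Cn\,e^{r-n}.\tag{16}$$

*The two mixtures.* Let

$$f_\pm(y)=\int_{n/\kappa}^\infty e^{-r\,x(y)}\,w^\pm(r)\,dr .$$

These are positive mixtures of centered Gaussian densities with variances $n/(\kappa r)\le1$. By (15), their masses $p_\pm$ tend to $0$.

Let $\phi_\kappa$ be the density of $\mathcal N(0,1/\kappa)$. Give $F_0$ the density $\delta\phi_\kappa+f_-$, and give $F_1$ the density $\delta\phi_\kappa+f_+$. In each case place the remaining mass at $0$. Both laws belong to $\mathcal M_\kappa$, and their densities differ by $K(x(y))$.

*Proof of (H1).* For real $x\ge\eta$, the hypotheses and (14) give

$$|K(x)|\le Cn(1+x)^{-2}e^{-n(\lambda+x)/2}.$$

Since $\phi_\kappa(y)\asymp e^{-n(x(y)-\eta)}$, we obtain

$$\int\frac{K(x(y))^2}{\phi_\kappa(y)}\,dy\le Cn^3e^{-n(\lambda+\eta)}.$$

By Cauchy–Schwarz, the same integral bounds $(p_+-p_-)^2$. The atom of $F_0$ has mass tending to $1-\delta$. Hence $\chi^2(F_1\|F_0)\le Cn^3e^{-n(\lambda+\eta)}$. This is $o(1/k)$ because $k\le e^{n\lambda}$, and (H1) follows.

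*Proof of part 1.* Let $y>0$ and $x(y)\ge1-\eta/4$. Use (16) for $r\le2n$ and (15) for $r>2n$. This gives

$$f_-(y)\le Cn^2e^{-n+n\eta/2}=\frac{Cn^2e^{-n\eta/2}}m.$$

All components of $f_-$ have variance at most $1$, so $\int_y^\infty f_-\le f_-(y)/y$. Therefore $m\bar F_0(y)=u(y)+O(e^{-n\eta/3})$. $\square$
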